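\documentclass{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\LP}{\mathrm{LP}}

\title{The Integrality Gap of Priority $k$-Supplier with Outliers Is 3}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A small subset of a dataset should stay close to the important points and should not be spent on noise. Priority $k$-supplier with outliers models both needs: every client has its own radius, and $k$ facilities must serve a prescribed number of clients within the smallest possible multiple of their radii. Priorities alone and outliers alone each admit a tight 3-approximation. For the two together, the best bound known to us is $1+3\sqrt3\approx 6.196$, both for algorithms and for the integrality gap of the natural linear program. We prove that the integrality gap is exactly 3. The optimal value can therefore be approximated within a factor of 3 in polynomial time, which is best possible unless $\mathrm{P}=\mathrm{NP}$. The proof is an algorithm, and it finds a 3-approximate solution in polynomial time for every fixed number of distinct radii. For arbitrary radii, a variant finds a $(2+\sqrt5)\approx4.236$-approximate solution in polynomial time. Both algorithms raise a Lagrangian price on the facilities and close one facility at a time until $k$ remain.
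\end{abstract}

\section{Introduction}
Labeling and training costs often force a learner to work with a small part of its data, and $k$-center clustering is a standard way to choose that part~\cite{SS18}. Its objective treats all points alike, which has two drawbacks. It cannot express that some points need a closer representative than others, and a few corrupted points can use up much of the budget.

Each drawback has a classical remedy: (1) give every point its own radius, or priority~\cite{Ple87}, and (2) allow some points to be left out as outliers~\cite{CKMN01}. When centers must come from a given set of facilities, either extension can be approximated within a factor of 3, and that factor is already optimal without them~\cite{HS86}. Does it cost more to use both? Bajpai, Chakrabarty, Chekuri and Negahbani~\cite{BCCN21} rounded the natural linear program (LP) with a factor of 9, and obtained 3 when there are only two distinct radii. Chekuri and Song~\cite{CS24} lowered the general bound to $1+3\sqrt3$. This left the integrality gap and the approximation threshold between 3 and $6.196$.

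The difficulty is that the two extensions call for different greedy orders. Priorities require small radii to go first, while LP rounding for outliers starts with the points of largest fractional coverage. Earlier algorithms reconcile the orders by grouping the radii into classes and linking the classes in chains, and both steps lose distance.

Our bidding rule resembles the weighted $k$-center algorithm of Ramalingam, Awasthi and Kumar~\cite{RAK23}. They move the weight of the centers into the objective with a multiplier $\lambda$, visit the points in a fixed order, and open the lightest point in the neighborhood of each point that is still far away. Their proof loses a factor of 3 in the distance and \emph{nothing} in the weight. An outlier problem needs this kind of guarantee, because neither the number of centers nor the number of outliers may be exceeded. We let the weight of a facility be a price $\lambda$ minus the bids that it has collected. Clients bid in order of radius, each up to the weight of the lightest facility in its neighborhood, and only a client that has bid its whole budget can become an outlier. To end with exactly $k$ facilities, we raise $\lambda$ slowly and update the solution in the manner of Ahmadian, Norouzi-Fard, Svensson and Ward~\cite{ANSW17}.

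Our results are the following, where $n$ is the number of points and $t$ is the number of distinct radii.
\begin{itemize}
\item The integrality gap of the natural LP is exactly 3, for arbitrary radii. Hence 3 is the threshold for approximating the optimal value in polynomial time (Theorem~\ref{thm:gap}).
\item A 3-approximate solution can be found in time $n^{O(t)}$ (Theorem~\ref{thm:three}). The factor is optimal for every fixed $t$.
\item A $(2+\sqrt5)$-approximate solution can be found in polynomial time for arbitrary radii. The same algorithm has factor 3 when the radii are powers of two (Theorem~\ref{thm:golden}).
\item Both factors carry over to lotteries in which each client asks to be served with its own probability (Theorem~\ref{thm:lottery}).
\end{itemize}
For unbounded $t$, we do not know how to \emph{find} the 3-approximate solution in polynomial time.

\section{Previous Work}
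{\bf Weighted and priority $k$-center.}
Metric $k$-center has a 2-approximation~\cite{Gon85,HS86}. Hochbaum and Shmoys~\cite{HS86} gave 3-approximations for $k$-supplier and for centers with a weight budget. The latter algorithm already replaces a point by its lightest neighbor, and a Lagrangian version appears in~\cite{RAK23}. Processing clients by increasing radius is due to Plesn\'{\i}k~\cite{Ple87}. Individual radii also arise in individually fair clustering~\cite{JKL20}. None of these papers allows outliers.

{\bf Outliers.}
For equal radii, Charikar, Khuller, Mount and Narasimhan~\cite{CKMN01} gave a 3-approximation, and 2 is achievable when every client is also a facility~\cite{CGK16}. For unequal radii, the results of~\cite{BCCN21} include the factors 9 in general, $2t-1$ for $t\ge2$ radii, and 5 for powers of two. The factor $1+3\sqrt3$ of~\cite{CS24} refines their method. (The constant $2+\sqrt5$ also appears in~\cite{CS24}, for a two-color variant with $k+1$ centers.) Harris, Li, Pensyl, Srinivasan and Trinh~\cite{HLPST19} obtained the factor 9 for lotteries with arbitrary radii and probabilities.

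{\bf Lagrangian relaxation.}
Bids and fully paid facilities come from the primal--dual method of Jain and Vazirani~\cite{JV01}, and bids are capped to model outliers in~\cite{CKMN01}. The number of open facilities can jump over $k$ as the price varies. Archer, Rajagopalan and Shmoys~\cite{ARS03} removed the jumps with an exponential-time rule, and so bounded the integrality gap of $k$-median. Ahmadian et al.~\cite{ANSW17} follow a slowly changing sequence of dual solutions while maintaining a maximal independent set that loses at most one element at a time. Algorithm~\ref{alg:sweep} adapts that idea. What we add are two sequences of dual solutions that respect the clients' radii and lose nothing in the number of clients served.

\section{Preliminaries and notations}
The input consists of finite sets $C$ of clients and $F$ of facilities in a metric space with distance $d$, a radius $r_v>0$ for each client $v$, and integers $1\le k\le|F|$ and $1\le m\le|C|$. Points may share a location. We write $n=|C|+|F|$ and $d(v,S)=\min_{f\in S}d(v,f)$, with $d(v,\emptyset)=\infty$.

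\noindent
{\bf The problem.}
A set $S\subseteq F$ \emph{serves $v$ at stretch $\gamma$} if $d(v,S)\le\gamma r_v$. The optimum $\gamma^*$ is the least $\gamma$ at which some set of at most $k$ facilities serves at least $m$ clients. Priority $k$-center with outliers is the case $F=C$, so our upper bounds apply to it too.

\noindent
{\bf The linear program.}
For a guess $\gamma\ge0$, the \emph{ball} of $v$ is $B_v=\{f\in F: d(v,f)\le\gamma r_v\}$. The natural relaxation is
\begin{align}
\label{eq:lp}
\LP(\gamma)=\max\Big\{\sum_{v\in C}z_v \;:\; 0\le z_v\le 1,\ \ z_v\le\sum_{f\in B_v}y_f,\ \ \sum_{f\in F}y_f\le k,\ \ y\ge0\Big\}.
\end{align}
Let $\gamma_{\LP}$ be the least $\gamma$ with $\LP(\gamma)\ge m$. It is one of the ratios $d(v,f)/r_v$, so it can be computed in polynomial time, and $\gamma_{\LP}\le\gamma^*$. The \emph{integrality gap} is the least $\rho$ such that $\gamma^*\le\rho\,\gamma_{\LP}$ on every instance.

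Once $\gamma$ is fixed we discard the clients with empty balls, which does not change $\LP(\gamma)$. We assume that some client remains. The metric enters only through the following consequence of the triangle inequality:
\begin{align}
\label{eq:triangle}
B_u\cap B_v\ne\emptyset\quad\Longrightarrow\quad d(v,S)\le\gamma(r_v+r_u)+d(u,S).
\end{align}

\noindent
{\bf Prices and bids.}
Put
\[
W=3k+1,\qquad \Lambda=|C|\,W+2 .
\]
A \emph{state} is a pair $(\lambda,\alpha)$ of an integer price $\lambda$ and bids $\alpha_v\in\{0,1,\dots,W\}$ for $v\in C$. A client is \emph{exhausted} if $\alpha_v=W$. The \emph{load} of a facility $f$, and its load outside a set $S\subseteq F$, are
\[
L(f)=\sum_{v:\,f\in B_v}\alpha_v,\qquad\qquad
L(f\mid S)=\sum_{v:\,f\in B_v,\ B_v\cap S=\emptyset}\alpha_v .
\]
We call $S$ \emph{maximal} for the state if $L(f\mid S)<\lambda-1$ for every $f\in F$. In words, the bids that $S$ has not used cannot pay for another facility.

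\section{Priority $k$-Supplier with Outliers}
\label{sec:main}
We look for a state and a set of $k$ facilities such that each facility is paid for by its own clients and only exhausted clients are left unserved. Solving each price separately does not work. Suppose a hub facility shares a bidder with each of $q$ other facilities, and all of them are fully paid. Then the hub alone and the $q$ others can both be reasonable answers at the same price, and $k$ may lie between $1$ and $q$. We therefore carry the solution from one state to the next, and never close a facility to make room for another. Its size may still jump upward, but it falls by only one at a time.

For $\rho\ge1$, a \emph{$\rho$-schedule} is a finite sequence of states with the following properties.
\begin{itemize}
\item[(S1)] The price starts at $2$, never decreases, and ends at $\Lambda$.
\item[(S2)] Consecutive states $(\lambda,\alpha)$ and $(\lambda',\alpha')$ satisfy $(\lambda'-\lambda)+\sum_v\max\{\alpha_v-\alpha'_v,0\}\le1$.
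\item[(S3)] In every state, $L(f)\le\lambda+1$ for all $f\in F$.
\item[(S4)] In every state, every maximal set serves all unexhausted clients at stretch $\rho\gamma$.
\end{itemize}
Algorithm~\ref{alg:sweep} turns a schedule into a solution. It keeps $S$ as an ordered list $(f_1,\dots,f_s)$. The \emph{payment} of $f_j$ is $L(f_j\mid\{f_1,\dots,f_{j-1}\})$ in the current state, and $f_j$ is \emph{underpaid} if its payment is less than $\lambda-1$.

\begin{algorithm}[ht]
1. \textbf{Input:} A $\rho$-schedule. Begin in its first state with $S$ empty.\\
2. While some facility $f$ has $L(f\mid S)\ge\lambda-1$, append $f$ to $S$.\\
3. If $|S|\le k$, output $S$ and stop.\\
4. If $S$ has an underpaid facility, delete one such facility. Otherwise move to the next state.\\
5. Go to step 2.
\caption{Closing facilities one at a time.}\label{alg:sweep}
\end{algorithm}

\begin{theorem}
\label{thm:sweep}
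Given a $\rho$-schedule, Algorithm~\ref{alg:sweep} spends $O(n^3)$ time per state and outputs at most $k$ facilities that serve more than $\LP(\gamma)-1$ clients at stretch $\rho\gamma$. In particular, they serve at least $m$ clients at that stretch if $\LP(\gamma)\ge m$.
\end{theorem}
\begin{proof}
A facility $f\in S$ has $L(f\mid S)=0<\lambda-1$, so the list has no repetitions. Within one state, neither appending nor deleting a facility lowers the payment of another, and an appended facility is not underpaid. Each state therefore sees at most $|F|$ deletions and $|F|$ insertions, each taking $O(n^2)$ time. In the last state, $\lambda-1>|C|W$ exceeds every load. There nothing is appended and every facility is underpaid, so the algorithm stops in that state at the latest.

The algorithm leaves a state only when all payments are at least $\lambda-1$. By (S2), moving to the next state lowers the difference between a payment and the price by at most one. Hence all payments are at least $\lambda-2$ at all times.

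Let $S$ be the output and $(\lambda,\alpha)$ the state in which it is produced. Let $H$ be the set of clients whose balls meet $S$. The payments add up to $\sum_{v\in H}\alpha_v$, and we claim that
\begin{align}
\label{eq:paid}
\sum_{v\in H}\alpha_v\ge k(\lambda-2).
\end{align}
If the algorithm stops on its first visit to step 3, then $\lambda=2$ and the claim is trivial. Otherwise the list had more than $k$ facilities on the previous visit, and at most one has been deleted since. Thus $|S|=k$, and the claim follows from the bound on the payments.

Let $T\supseteq H$ be the set of clients that $S$ serves at stretch $\rho\gamma$. Step 2 makes $S$ maximal, so by (S4) every client outside $T$ has $\alpha_v=W$. With \eqref{eq:paid}, this gives
\begin{align}
\label{eq:lower}
W|T|=\sum_{v\in T}(W-\alpha_v)+\sum_{v\in T}\alpha_v\ \ge\ \sum_{v\in C}(W-\alpha_v)+k(\lambda-2).
\end{align}
An optimal solution $(y,z)$ of \eqref{eq:lp} satisfies $Wz_v\le(W-\alpha_v)+\alpha_v\sum_{f\in B_v}y_f$ for every $v$. Summing over $v$ and using (S3),
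\begin{align}
\label{eq:upper}
W\cdot\LP(\gamma)\le\sum_{v\in C}(W-\alpha_v)+\sum_{f\in F}y_fL(f)\ \le\ \sum_{v\in C}(W-\alpha_v)+k(\lambda+1).
\end{align}
By \eqref{eq:lower} and \eqref{eq:upper}, $|T|\ge\LP(\gamma)-3k/W>\LP(\gamma)-1$. The last statement follows because $|T|$ and $m$ are integers.
\end{proof}

We now build a 3-schedule. By \eqref{eq:triangle}, it is enough that the ball of each unexhausted client contains a facility paid for by clients of no larger radius. So each client will ignore the bids of larger clients, who must withdraw when a facility becomes overloaded.

Number the distinct radii $1,\dots,t$ in increasing order, and call the number of $r_v$ the \emph{class} of $v$. Let $L_i(f)$ be the part of $L(f)$ that comes from classes $1,\dots,i$. For a client $v$ of class $i$, put
\[
M_v=\max_{f\in B_v}L_i(f).
\]
If we regard $\lambda-L_i(f)$ as the weight of $f$ seen from class $i$, then $\lambda-M_v$ is the weight of the lightest facility in $B_v$. Client $v$ tries to keep this weight at zero. We call $v$ \emph{low} if $\alpha_v<W$ and $M_v<\lambda$, and \emph{high} if $\alpha_v>0$ and $M_v>\lambda$. Algorithm~\ref{alg:three} always corrects the largest class first, so that errors cannot accumulate.

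\begin{algorithm}[ht]
1. \textbf{Input:} The balls $B_v$ and the classes. Begin with $\lambda=0$ and $\alpha=0$.\\
2. If no client is low or high, increase $\lambda$ by one (a \emph{price step}).\\
3. Otherwise let $j$ be the largest class that has a low or high client. If class $j$ has a low client, raise the bid of one such client by one (an \emph{up step}). If not, lower the bid of one high client of class $j$ by one (a \emph{down step}).\\
4. If $\lambda\ge2$, output the current state. If $\lambda<\Lambda$, go to step 2.
\caption{A schedule with factor 3.}\label{alg:three}
\end{algorithm}

\begin{theorem}
\label{thm:three}
Algorithm~\ref{alg:three} outputs a 3-schedule with at most $\Lambda n^{2t}$ states. Consequently, in time $n^{O(t)}$ one can find at most $k$ facilities that serve at least $m$ clients at stretch $3\gamma_{\LP}$.
\end{theorem}
\begin{proof}
We first show that every client $v$ satisfies the following at all times:
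\[
\text{(A)}\ \ \alpha_v<W\ \Longrightarrow\ M_v\ge\lambda-1,
\qquad\qquad
\text{(B)}\ \ \alpha_v>0\ \Longrightarrow\ M_v\le\lambda+1 .
\]
Both hold initially. A price step preserves (B). It preserves (A) because no client was low before it. A step by a client $u$ of class $j$ does not affect the smaller classes, so it suffices to consider classes $j,\dots,t$.

An up step by $u$ preserves (A). Since $u$ was low, every $f\in B_u$ has $L_j(f)\le\lambda$ after the step, and no other value of $L_j$ changes. Hence (B) holds in class $j$, including for $u$. A client $v$ of a larger class with $\alpha_v>0$ was not high. It had $M_v\le\lambda$ before the step, and so has $M_v\le\lambda+1$ after it.

A down step by $u$ preserves (B). Before the step, no client of class at least $j$ was low, and $u$ was high. Thus every client $v$ of class at least $j$ that is unexhausted after the step had $M_v\ge\lambda$ before it. The step lowers $M_v$ by at most one, so (A) holds.

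Next we count the steps. If $L(f)>0$, choose a client $v$ with $f\in B_v$ and $\alpha_v>0$ whose class $i$ is largest. Then $L(f)=L_i(f)\le M_v\le\lambda+1$ by (B). This proves (S3), and it shows that $L_i(f)\le\lambda+1$ for all $i$ and $f$ at all times.

In any finite prefix of the run, let $N_i$ count the price steps together with the steps of classes $1,\dots,i$. Then $N_0\le\Lambda$. Fix $i\ge1$, and let a \emph{period} be the part of the run after one of the steps counted by $N_{i-1}$ and before the next. The run begins with a price step, so each step of class $i$ lies in one of $N_{i-1}$ periods. Within a period $\lambda$ is constant, and only steps of class $i$ change $L_i$.

Consider the number of facilities with $L_i(f)=\lambda+1$. An up step of class $i$ does not increase it, and a down step of class $i$ decreases it. So a period has at most $|F|$ down steps of class $i$. By (A), a low client $v$ has $M_v=\lambda-1$, and one up step makes $M_v=\lambda$. If $v$ has class $i$, it cannot be low again in the same period until class $i$ makes a down step. So a period has at most $|C|(|F|+1)$ up steps of class $i$. Therefore
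\[
N_i\le N_{i-1}\big(1+|F|+|C|(|F|+1)\big)=N_{i-1}(|C|+1)(|F|+1)\le n^2N_{i-1}.
\]
The run thus ends after at most $\Lambda n^{2t}$ steps. Properties (S1) and (S2) now hold by construction.

For (S4), let $S$ be maximal and let $v$ be an unexhausted client of class $i$. By (A), some $f\in B_v$ has $L_i(f)\ge\lambda-1>L(f\mid S)$. Hence there is a client $u$ of class at most $i$ with $f\in B_u$ and $B_u\cap S\ne\emptyset$. By \eqref{eq:triangle},
\[
d(v,S)\le\gamma(r_v+r_u)+\gamma r_u\le3\gamma r_v .
\]
The second statement follows from Theorem~\ref{thm:sweep} with $\gamma=\gamma_{\LP}$.
\end{proof}

The existence of the solution does not depend on how long the schedule is. We thus obtain the exact range of $\gamma^*$ relative to the LP, with no restriction on the radii. The two lower bounds below are standard (see~\cite{HS86} for the hardness), and we include their short proofs.

\begin{theorem}
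\label{thm:gap}
Every instance satisfies $\gamma_{\LP}\le\gamma^*\le3\gamma_{\LP}$, and the integrality gap is exactly 3. The value $\gamma^*$ can be approximated within a factor of 3 in polynomial time, and within no smaller constant factor unless $\mathrm{P}=\mathrm{NP}$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:three} gives $\gamma^*\le3\gamma_{\LP}$, and $\gamma_{\LP}$ is computable in polynomial time.

For the lower bounds, take a connected graph. Let its vertices be the facilities and its edges the clients, with the shortest-path metric of the vertex--edge incidence graph. Set all radii to 1 and $m=|C|$. Every client--facility distance is an odd integer. So $\gamma^*=1$ if the graph has a vertex cover of size $k$, and $\gamma^*\ge3$ otherwise. This proves the hardness. The graph $K_4$ has no vertex cover of size $k=2$, while $y\equiv\frac12$ shows that $\gamma_{\LP}=1$.
\end{proof}

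Theorem~\ref{thm:three} is also useful when there are many radii in a limited range. Let $\Delta$ be the ratio of the largest radius to the smallest, and let $0<\varepsilon\le1$. Rounding the radii up to powers of $1+\varepsilon/3$ only enlarges the balls, and leaves $O(1+\varepsilon^{-1}\log\Delta)$ classes. This gives a $(3+\varepsilon)$-approximate solution in time $n^{O(1+\varepsilon^{-1}\log\Delta)}$, which is quasi-polynomial when $\varepsilon$ is fixed and $\Delta$ is polynomial in $n$.

\section{A polynomial-time algorithm}
Algorithm~\ref{alg:three} can be slow because a withdrawn bid lets other clients bid, which forces further withdrawals. We next give a schedule in which no bid is ever withdrawn. A client waits as long as its ball meets that of a much smaller unexhausted client. Waiting is safe, because any facility that serves the smaller client is close enough to the larger one. The golden ratio $\varphi=(1+\sqrt5)/2$ balances the losses of the clients that wait and those that bid.

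\begin{algorithm}[ht]
1. \textbf{Input:} The balls $B_v$ and the radii. Begin with $\alpha=0$.\\
2. For $\lambda=2,3,\dots,\Lambda$, apply step 3 to each client $v$ in nondecreasing order of radius, and then output the state $(\lambda,\alpha)$.\\
3. If some unexhausted client $u$ has $B_u\cap B_v\ne\emptyset$ and $\varphi r_u<r_v$, then $v$ \emph{waits}. Otherwise increase $\alpha_v$ by $\min\{\,W-\alpha_v,\ \min_{f\in B_v}(\lambda-L(f))\,\}$.
\caption{A monotone schedule with factor $2+\sqrt5$.}\label{alg:golden}
\end{algorithm}

\begin{theorem}
\label{thm:golden}
Algorithm~\ref{alg:golden} outputs a $\rho$-schedule with $\Lambda-1$ states, where $\rho=2+\sqrt5$. If any two distinct radii differ by a factor of at least 2, the same holds with $\rho=3$. Consequently, in polynomial time one can find at most $k$ facilities that serve at least $m$ clients at stretch $\rho\,\gamma_{\LP}$.
\end{theorem}
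\begin{proof}
Loads never exceed the price and bids never decrease, so (S1), (S2) and (S3) hold. For (S4), fix an output state and a maximal set $S$. We show that $d(v,S)\le\rho\gamma r_v$ for every unexhausted client $v$, by induction on the class of $v$. Note that $2+\sqrt5=1+2\varphi$.

Suppose first that $v$ did not wait in the pass that produced this state. It is still unexhausted, so its turn ended with $L(f)=\lambda$ for some $f\in B_v$, and this remains true to the end of the pass. Since $L(f\mid S)<\lambda$, there is a client $u$ with $\alpha_u>0$, $f\in B_u$ and $B_u\cap S\ne\emptyset$. Bids never decrease, so $v$ was unexhausted when $u$ first made a positive bid. As $u$ did not wait at that time, $r_u\le\varphi r_v$. By \eqref{eq:triangle},
\begin{align}
\label{eq:bid}
d(v,S)\le\gamma(r_v+2r_u)\le(1+2\varphi)\gamma r_v .
\end{align}

Suppose now that $v$ waited because of a client $u$, so that $r_u<r_v/\varphi$. The turn of $u$ came earlier in the pass, so $u$ is unexhausted in the output state. By \eqref{eq:triangle} and the induction hypothesis,
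\begin{align}
\label{eq:wait}
d(v,S)\le\gamma\big(r_v+(1+\rho)r_u\big)\le\Big(1+\frac{2+2\varphi}{\varphi}\Big)\gamma r_v=(1+2\varphi)\gamma r_v ,
\end{align}
where we used $1+\varphi=\varphi^2$.

If distinct radii differ by a factor of at least 2, we repeat the induction with $\rho=3$. In the first case, $r_u\le\varphi r_v$ forces $r_u\le r_v$. In the second, $r_u<r_v$ forces $r_u\le r_v/2$. The first inequalities of \eqref{eq:bid} and \eqref{eq:wait} then both give $d(v,S)\le3\gamma r_v$. The last statement follows from Theorem~\ref{thm:sweep}.
\end{proof}

\noindent
{\bf Complexity.}
Since $\Lambda=O(kn)$, one guess $\gamma$ costs $O(kn^4)$ time with Algorithm~\ref{alg:golden} and $O(kn^{2t+4})$ time with Algorithm~\ref{alg:three}. Both need only polynomial space, because the states can be generated as they are used. Neither reads an LP solution. One can therefore avoid linear programming altogether by trying the at most $n^2$ ratios $d(v,f)/r_v$ as guesses and keeping the best output.

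\section{An application to lotteries}
A fixed solution leaves out the same clients every time it is used. In the chance $k$-coverage problem of~\cite{HLPST19}, each client $v$ instead names a radius $r_v$ and a probability $p_v$. These demands are \emph{feasible} if some random set $S$ of at most $k$ facilities has $\Pr[d(v,S)\le r_v]\ge p_v$ for all $v$. In that case the marginals $y_f=\Pr[f\in S]$ satisfy
\begin{align}
\label{eq:chance}
y\ge0,\qquad \sum_{f\in F}y_f\le k,\qquad \sum_{f:\,d(v,f)\le r_v}y_f\ge p_v\quad\text{for all } v\in C .
\end{align}

\begin{theorem}
\label{thm:lottery}
Let $p\in[0,1]^C$, and suppose that \eqref{eq:chance} has a solution. For $0<\varepsilon\le1$, one can compute a distribution over sets $S$ of at most $k$ facilities such that
\[
\Pr[d(v,S)\le\rho\, r_v]\ge p_v-\varepsilon\qquad\text{for all } v\in C.
\]
This takes time polynomial in $n$ and $1/\varepsilon$ for $\rho=2+\sqrt5$, and time $(n/\varepsilon)^{O(t)}$ for $\rho=3$. Moreover, such a distribution exists with $\rho=3$ and $\varepsilon=0$.
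\end{theorem}
\begin{proof}
Let $w$ be a probability vector on $C$, and put $N=\lceil2(|C|+1)/\varepsilon\rceil$. Replace each client $v$ by $\lfloor Nw_v\rfloor$ copies. By \eqref{eq:chance}, the new instance has $\LP(1)\ge N\sum_vw_vp_v-|C|$. Theorem~\ref{thm:sweep}, with either schedule, gives a set $S$ that serves more than $\LP(1)-1$ copies at stretch $\rho$. (If all balls are empty, any set will do.) Writing $g_v=\mathbf 1[d(v,S)\le\rho r_v]-p_v$, we get
\[
\sum_vw_vg_v\ge-\frac{|C|+1}{N}\ge-\frac{\varepsilon}{2}.
\]

We use the standard guarantee of the multiplicative weights method~\cite{AHK12}. Over $J=O(\varepsilon^{-2}\log n)$ rounds it produces probability vectors $w^j$ such that, for any responses $g^j\in[-1,1]^C$,
\[
\min_{v\in C}\frac1J\sum_{j}g^j_v\ \ge\ \frac1J\sum_{j}\sum_{v}w^j_vg^j_v-\frac{\varepsilon}{2}.
\]
Respond to each $w^j$ with a set $S^j$ as above. The uniform distribution on $S^1,\dots,S^J$ then has the required property. The distributions on subsets of $F$ of size at most $k$ form a compact set, so letting $\varepsilon\to0$ proves the last statement.
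\end{proof}

\section{Discussion}
Combining priorities with outliers does not increase the integrality gap of $k$-supplier, nor the threshold for approximating its optimal value. Both equal 3. The proof uses a Lagrangian rule whose only loss is in the distance, together with a way of raising the price that cannot skip the size $k$.

When the number of radii is unbounded, the best factor at which a solution can be constructed in polynomial time lies between 3 and $2+\sqrt5$, unless $\mathrm{P}=\mathrm{NP}$. By Theorem~\ref{thm:gap}, no NP-hardness gap for the optimal value can raise the lower bound. By Theorem~\ref{thm:sweep}, a 3-schedule computable in polynomial time would close the question. Our argument also relies on counting facilities one at a time, so the matroid and knapsack versions studied in~\cite{BCCN21} need a further idea.

\end{document}
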